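\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\la}{\lambda}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bdb}{\mathbf{b}}
\newcommand{\bdc}{\mathbf{c}}
\newcommand{\bde}{\mathbf{e}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bdu}{\mathbf{u}}
\newcommand{\bdv}{\mathbf{v}}
\newcommand{\bdx}{\mathbf{x}}
\newcommand{\bdy}{\mathbf{y}}
\newcommand{\bdz}{\mathbf{z}}
\newcommand{\bdo}{\mathbf{0}}
\DeclareMathOperator{\tr}{trace}

\title{A trace proof of the regularity of staircase eigentriplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

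\begin{document}
\maketitle

\begin{abstract}
Zeng and Li compute a multiple eigenvalue and its staircase form from an
overdetermined quadratic system. Their regularity theorem concerns an exact
eigenvalue with its exact Weyr characteristic: for almost all auxiliary
vectors, the system has a unique solution at this eigenvalue, and the Jacobian
there has full column rank. This paper gives a short, self-contained proof of
the whole theorem. The three inductions in the original rank argument, and the
rank lemma used with them, are replaced by the fact that a commutator has trace
zero. We also determine exactly which auxiliary vectors the conclusion holds
for.
\end{abstract}

\noindent{\bf keywords}\quad Jordan canonical form, multiple eigenvalue,
staircase form, Jacobian, trace

\section{Introduction}

This paper gives a short proof of the regularity theorem behind the method of
Zeng and Li \cite{zl} for computing the Jordan Canonical Form.

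A defective eigenvalue splits into a cluster under most perturbations, and a
Jordan basis can be badly conditioned. Numerical methods therefore work with a
staircase form, which displays the Jordan structure in a basis that may be
taken orthonormal. The form is due to Kublanovskaya \cite{kubl} (1966), and its
computation was developed by Ruhe \cite{ruhe} (1970), Golub and Wilkinson
\cite{gw} (1976), and K{\aa}gstr\"om and Ruhe \cite{kr} (1980); see \cite{np}
for a recent account. Building on Arnold's versal deformations \cite{arnold},
Edelman and Ma \cite{em} explained failures of the staircase algorithm through
the geometry of tangent spaces, and Mailybaev \cite{mail} constructed a Newton
method for multiple eigenvalues with one Jordan block.

Zeng and Li treat the eigenvalue $\la$, a basis $Y$ and a staircase nilpotent
matrix $S$ as simultaneous unknowns. They append linear normalizations to
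$AY=Y(\la I+S)$ and apply the Gauss--Newton iteration. Their main theorem
\cite[Theorem 2]{zl} states that, at an exact eigenvalue with its exact Weyr
characteristic and for almost all normalizations, the solution is unique and
the Jacobian is injective. Both their condition number and the local
convergence of their iteration depend on it.

The difficult part is to show that a null vector $(\sigma,Z,T)$ of the Jacobian
has eigenvalue component $\sigma=0$. In \cite{zl} this takes three inductions
over the column blocks $Y_l$ and $Z_l$, which establish
\begin{equation}\label{old}
\begin{aligned}
(A-\la I)^{l+1}Z_l&=O,\\
(A-\la I)^{l}Y_{l+1}&=Y_1S_{12}S_{23}\cdots S_{l,l+1},\\
(A-\la I)^{l}Z_l&=l\sigma\,Y_1S_{12}S_{23}\cdots S_{l-1,l},
\end{aligned}
\end{equation}
together with a lemma that the blocks $S_{l-1,l}$ have full column rank. We
know of no other proof of the theorem. The closest result is Zeng's injectivity
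lemma for a different system, in which $S$ is fixed \cite[Lemma 2]{zeng}. Its
proof also passes through an identity like the last one in (\ref{old}).

Our proof uses neither (\ref{old}) nor the ranks of the blocks. One
multiplication by a left inverse of $Y$ turns the linearized equation into
\[
\sigma I+T=SE-ES
\]
for a square matrix $E$. Since $T$ is strictly upper triangular, taking traces
gives $\sigma=0$. The trace is a classical tool in this subject. It gives the
first order variation of the mean of an eigenvalue cluster
\cite[Chapter II, \S2]{kato}, the quantity behind Kahan's bound on the
sensitivity of a multiple eigenvalue \cite{kahan}. Our contribution is to use
it in place of the calculation (\ref{old}). The column-by-column construction
of $Y$ follows \cite{zl}, and the forward substitution that finally gives $Z=O$
is like the one in \cite[Lemma 2]{zeng}.

The paper is arranged as follows. In \S\ref{s:pre} we collect the elementary
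facts that are needed. In \S\ref{s:reg} we first obtain the companion
uniqueness theorem for unitary bases \cite[Theorem 1]{zl} from a QL
decomposition (Theorem~\ref{t:uni}), and then prove the main theorem
(Theorem~\ref{t:reg}), independently of Theorem~\ref{t:uni}. No result of
\cite{zl} is assumed. In \S\ref{s:adm}, which is a supplement, we show that our
condition on the normalizations is necessary, and that it holds for the special
normalizations used in \cite{zl} at an exact unitary-staircase eigentriplet.

\section{Preliminaries}\label{s:pre}

\subsection{Notation and terminology}

We keep the notation of \cite{zl} where possible. The columns of matrices
$Y,Z,B,\dots$ are $\bdy_i,\bdz_i,\bdb_i,\dots$, and $\bde_i$ is the $i$-th
canonical vector of the size required by the context. We write $O$ for a zero
matrix, $(\cdot)^\h$ for the conjugate transpose, $\cR(\cdot)$ for the range
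and $\cK(\cdot)$ for the kernel. A possibly rectangular matrix $U$ is
{\bf unitary} if $U^\h U=I$. ``Almost all'' refers to Lebesgue measure; recall
that the zeros of a nonzero polynomial form a set of measure zero.

Throughout, $\la$ is an eigenvalue of $A\in\bbC^{n\times n}$ of algebraic
multiplicity $m$, and
\[
N=A-\la I,\qquad \cK_l=\cK(N^l),\qquad \mu_l=\dim\cK_l\qquad(l=0,1,\dots).
\]
Thus, for $l\ge1$, a vector $\bdx$ lies in $\cK_l$ if and only if
$N\bdx\in\cK_{l-1}$.

\subsection{The Weyr characteristic}

The kernels increase strictly up to some index $k$ and then stay constant:
\[
\{\bdo\}=\cK_0\subsetneq\cK_1\subsetneq\cdots\subsetneq\cK_k=\cK_{k+1}=\cdots,
\qquad \mu_k=m.
\]
The numbers $m_l=\mu_l-\mu_{l-1}$, $l=1,\dots,k$, form the nonzero
{\bf Weyr characteristic} of $\la$. We shall use the familiar splitting
\begin{equation}\label{split}
\bbC^n=\cK_k\oplus\cR(N^k).
\end{equation}
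It holds because the two dimensions add up to $n$, and $N^k\bdx\in\cK_k$
implies $\bdx\in\cK_{2k}=\cK_k$, that is, $N^k\bdx=\bdo$.

The {\bf level} $\ell(i)$ of an index $i\in\{1,\dots,m\}$ is the number $l$
with $\mu_{l-1}<i\le\mu_l$. Any $n\times m$ matrix is partitioned as
$Y=[Y_1,\dots,Y_k]$, where $Y_l$ holds the $m_l$ columns of level $l$. We fix a
unitary matrix $V=[V_1,\dots,V_k]$ with
$\cR(V_l)=\cK_l\cap\cK_{l-1}^\perp$, so that $\bdv_1,\dots,\bdv_{\mu_l}$ is an
orthonormal basis of $\cK_l$.

\subsection{The staircase form}

An $m\times m$ matrix $S=(s_{ji})$ is a {\bf staircase nilpotent matrix} if
$s_{ji}=0$ unless $\ell(j)<\ell(i)$. In other words, it is strictly block upper
triangular with blocks $S_{pq}\in\bbC^{m_p\times m_q}$. These matrices form a
vector space $\cS$. If $Y\in\bbC^{n\times m}$ has full column rank, $S\in\cS$
and $NY=YS$, then $(\la,Y,S)$ is a {\bf staircase eigentriplet} of $A$. It is a
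{\bf unitary-staircase eigentriplet} if $Y$ is also unitary. The next lemma is
the standard description of the staircase form \cite{kubl,gw}.

\begin{lemma}\label{l:flag}
Let $Y\in\bbC^{n\times m}$ have full column rank. Then $NY=YS$ for some
$S\in\cS$ if and only if $\bdy_i\in\cK_{\ell(i)}$ for $i=1,\dots,m$. In this
case $S$ is unique, and $\bdy_1,\dots,\bdy_{\mu_l}$ is a basis of $\cK_l$ for
each $l$.
\end{lemma}

\begin{proof}
A matrix $S\in\cS$ lowers levels, so $NY=YS$ gives
$N^{\ell(i)}\bdy_i=YS^{\ell(i)}\bde_i=\bdo$. Conversely, let
$\bdy_i\in\cK_{\ell(i)}$ for all $i$. Then $\bdy_1,\dots,\bdy_{\mu_l}$ are
$\mu_l$ independent vectors in $\cK_l$, hence a basis. So
$N\bdy_i\in\cK_{\ell(i)-1}$ is a unique combination of the $\bdy_j$ with
$\ell(j)<\ell(i)$, and the coefficients form column $i$ of $S$.
\end{proof}

\begin{remark}
The block $S_{l-1,l}$ represents the injective map
$\cK_l/\cK_{l-1}\to\cK_{l-1}/\cK_{l-2}$ induced by $N$, so it has full column
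rank automatically. The theorems below are therefore unchanged if this property
is made part of the definition of a staircase nilpotent matrix. Our proofs do
not use it.
\end{remark}

\section{Regularity of the staircase equations}\label{s:reg}

A staircase eigentriplet is singled out by means of auxiliary vectors
$B=[\bdb_1,\dots,\bdb_m]\in\bbC^{n\times m}$ and the index set
\[
\Phi_\la=\{\,(i,j)\mid 1\le i<j\le m,\ \ell(i)=\ell(j)\,\}.
\]
We begin with the unitary case.

\begin{theorem}[{\cite[Theorem 1]{zl}}]\label{t:uni}
Let $\la$ be an $m$-fold eigenvalue of $A\in\bbC^{n\times n}$ whose nonzero
Weyr characteristic is $m_1\ge\cdots\ge m_k$. For almost all $B$ there are a
unitary $U\in\bbC^{n\times m}$ and an $S\in\cS$ with
\begin{equation}\label{usys}
AU=U(\la I+S),\qquad \bdu_i^\h\bdb_j=0\quad\text{for }(i,j)\in\Phi_\la,
\end{equation}
and every other such pair is of the form $\hat U=UD$,
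$\hat S=\hat U^\h(A-\la I)\hat U$ with $D$ diagonal and unitary.
\end{theorem}

\begin{proof}
Each $\det(V_l^\h B_l)$ is a polynomial in $B$ that equals $1$ at $B=V$, so for
almost all $B$ the matrices $V_l^\h B_l$ are all invertible. By
Lemma~\ref{l:flag}, a unitary $U$ satisfies the first equation in (\ref{usys})
for some $S\in\cS$ exactly when $U_l=V_lQ_l$ with square unitary matrices
$Q_l$, and then $S=U^\h NU$. The other equations say that
$L_l=U_l^\h B_l$ is lower triangular, that is, $V_l^\h B_l=Q_lL_l$ is a QL
decomposition. One exists, by the Gram--Schmidt process from the last column to
the first. For a second one, $Q_l^\h\hat Q_l=L_l\hat L_l^{-1}$ is unitary and
triangular, hence diagonal.
\end{proof}

The constraint $U^\h U=I$ is not holomorphic. Zeng and Li replace it by linear
equations involving further vectors $C=[\bdc_1,\dots,\bdc_m]\in\bbC^{n\times m}$,
and arrive at the system
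\begin{equation}\label{sys}
\left\{\begin{array}{rcll}
(A-\la I)Y&=&YS,\\
\bdc_j^\h\bdy_i&=&\delta_{ij}&\text{for }1\le j\le i\le m,\\
\bdb_j^\h\bdy_i&=&0&\text{for }(i,j)\in\Phi_\la .
\end{array}\right.
\end{equation}
Grouped by columns of $Y$, the last two lines read
\begin{equation}\label{norm}
M_i^\h\bdy_i=\bde_i,\qquad\text{where}\quad
M_i=[\bdc_1,\dots,\bdc_i,\bdb_{i+1},\dots,\bdb_{\mu_{\ell(i)}}],
\quad i=1,\dots,m.
\end{equation}
For the Weyr characteristic $\{2,1\}$, for instance, $M_1=[\bdc_1,\bdb_2]$,
$M_2=[\bdc_1,\bdc_2]$ and $M_3=[\bdc_1,\bdc_2,\bdc_3]$. With the eigenvalue as
a further unknown, (\ref{sys}) is the equation $\bdf(\la,Y,S)=\bdo$ for the
polynomial map
\[
\bdf(\xi,Y,S)=\big((A-\xi I)Y-YS,\ M_1^\h\bdy_1-\bde_1,\ \dots,\
M_m^\h\bdy_m-\bde_m\big)
\]
on $\bbC\times\bbC^{n\times m}\times\cS$. This is the map of \cite{zl} up to
the order of its components. Its Jacobian $J(\la,Y,S)$ is the linear map on the
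same space given by
\begin{equation}\label{jac}
(\sigma,Z,T)\ \longmapsto\
\big(NZ-ZS-Y(\sigma I+T),\ M_1^\h\bdz_1,\ \dots,\ M_m^\h\bdz_m\big).
\end{equation}
Notice that (\ref{norm}) places exactly $\dim\cK_{\ell(i)}$ linear conditions
on $\bdy_i$. We give a name to their independence, a property that is also used
in the last step of the proof in \cite{zl}.

\begin{defn}
The pair $(B,C)$ is {\bf admissible} if $M_i^\h$ maps $\cK_{\ell(i)}$
bijectively onto $\bbC^{\mu_{\ell(i)}}$ for $i=1,\dots,m$.
\end{defn}

\begin{theorem}[{\cite[Theorem 2]{zl}}]\label{t:reg}
Let $\la$ be an $m$-fold eigenvalue of $A\in\bbC^{n\times n}$ whose nonzero
Weyr characteristic is $m_1\ge\cdots\ge m_k$. Almost all pairs $(B,C)$ are
admissible. For every admissible pair, exactly one
$(Y,S)\in\bbC^{n\times m}\times\cS$ satisfies {\rm(\ref{sys})}. The resulting
$(\la,Y,S)$ is a staircase eigentriplet, and the Jacobian $J(\la,Y,S)$ has full
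column rank.
\end{theorem}

\begin{proof}
Admissibility means that the $m$ determinants
$\det\big([\bdv_1,\dots,\bdv_{\mu_{\ell(i)}}]^\h M_i\big)$ are nonzero. They
are polynomials in $(B,C)$ that equal $1$ at $B=C=V$, so almost all pairs are
admissible. Fix an admissible pair.

Any $Y$ satisfying (\ref{norm}) has full column rank, because $C^\h Y$ is unit
lower triangular. By Lemma~\ref{l:flag}, solving (\ref{sys}) thus amounts to
finding, for each $i$, a vector $\bdy_i\in\cK_{\ell(i)}$ with
$M_i^\h\bdy_i=\bde_i$. There is exactly one such vector. This proves existence
and uniqueness.

Now let $(\sigma,Z,T)$ be a null vector of (\ref{jac}), so that
$M_i^\h\bdz_i=\bdo$ for all $i$ and
\begin{equation}\label{null}
NZ-ZS=Y(\sigma I+T).
\end{equation}
The columns of $Y$ are a basis of $\cK_k$, so by (\ref{split}) there is a
$W\in\bbC^{m\times n}$ with $WY=I$ and $WN^k=O$. It satisfies $WN=SW$, since
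both sides send $Y$ to $S$ and vanish on $\cR(N^k)$. Multiplying (\ref{null})
by $W$ gives
\[
S(WZ)-(WZ)S=\sigma I+T.
\]
The left side has trace $0$ and the right side has trace $m\sigma$. Hence
$\sigma=0$.

Suppose $Z\ne O$, and let $\bdz_i$ be its first nonzero column. Then
$ZS\bde_i=\bdo$, as $S$ is strictly upper triangular, and column $i$ of
(\ref{null}) becomes $N\bdz_i=YT\bde_i$. The right side is a combination of the
$\bdy_j$ with $\ell(j)<\ell(i)$, so it lies in $\cK_{\ell(i)-1}$. Thus
$\bdz_i\in\cK_{\ell(i)}$, and $M_i^\h\bdz_i=\bdo$ contradicts admissibility.
Therefore $Z=O$. Finally (\ref{null}) reduces to $YT=O$, and $T=O$.
\end{proof}

\begin{remark}
The step $\sigma=0$ does not involve the block structure or the auxiliary
vectors. It needs only that $NY=YS$, that the columns of $Y$ are a basis of the
whole generalized eigenspace, and that $\tr T=0$. This is why the blockwise
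identities (\ref{old}) can be dispensed with.
\end{remark}

\section{Admissible vectors and the staircase condition number}\label{s:adm}

Each of the two main conclusions of Theorem~\ref{t:reg}, unique solvability and
full rank, requires admissibility.

\begin{prop}\label{p:nec}
If $(B,C)$ is not admissible, then for the given $\la$ the system
{\rm(\ref{sys})} has either no solution or infinitely many, and $J(\la,Y,S)$ is
rank-deficient at every solution $(Y,S)$.
\end{prop}

\begin{proof}
There are an index $i$ and a nonzero $\bdz\in\cK_{\ell(i)}$ with
$M_i^\h\bdz=\bdo$. If $(Y,S)$ is a solution, then
$Y(t)=Y+t\,\bdz\bde_i^\top$ satisfies (\ref{norm}) for all $t\in\bbC$, and so
has full column rank. By Lemma~\ref{l:flag}, $NY(t)=Y(t)S(t)$ with
$S(t)\in\cS$. Here $S(t)=(C^\h Y(t))^{-1}C^\h NY(t)$ is a polynomial in $t$,
since $C^\h Y(t)$ is unit triangular. These solutions are distinct, and
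differentiating $\bdf(\la,Y(t),S(t))=\bdo$ at $t=0$ gives the nonzero null
vector $(0,\bdz\bde_i^\top,S'(0))$ of $J(\la,Y,S)$.
\end{proof}

The {\bf staircase condition number} of a unitary-staircase eigentriplet
$(\la,U,S)$ is $2/\sigma_{\min}(J(\la,U,S))$, where $\sigma_{\min}$ is the
smallest singular value and the Jacobian is formed with $C=U$
\cite[\S4]{zl}. The refinement in \cite[\S5.2]{zl} takes $B=C=U$. A statement
about almost all pairs does not by itself cover such special choices, but for
an exact eigentriplet their admissibility is easy to check.

\begin{prop}\label{p:cond}
Let $(\la,U,S)$ be a unitary-staircase eigentriplet of $A$, let $C=U$, and
suppose that $U_l^\h B_l$ is lower triangular and invertible for
$l=1,\dots,k$. Then $(B,C)$ is admissible, $(U,S)$ is the solution of
{\rm(\ref{sys})}, and the staircase condition number is finite. The hypothesis
on $B$ holds for $B=U$, and also for almost all $B$ when $U$ is the matrix
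given by Theorem~{\rm\ref{t:uni}}.
\end{prop}

\begin{proof}
Let $l=\ell(i)$. The vectors $\bdu_1,\dots,\bdu_{\mu_l}$ are an orthonormal
basis of $\cK_l$, and
\[
[\bdu_1,\dots,\bdu_{\mu_l}]^\h M_i=\begin{bmatrix}I_i&*\\O&L\end{bmatrix},
\]
where $L$ is the (possibly empty) trailing principal submatrix of $U_l^\h B_l$
of order $\mu_l-i$. It is triangular with nonzero diagonal, so $(B,C)$ is
admissible. The pair $(U,S)$ satisfies (\ref{sys}) because $C^\h U=I$ and each
$U_l^\h B_l$ is lower triangular. Theorem~\ref{t:reg} now gives
$\sigma_{\min}(J(\la,U,S))>0$. For $B=U$ we have $U_l^\h B_l=I$, and in the
proof of Theorem~\ref{t:uni} the matrix $U_l^\h B_l$ is the invertible lower
triangular factor $L_l$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arnold}
V.~I. Arnold, \emph{On matrices depending on parameters}, Russian Math.
Surveys, 26, no.~2 (1971), pp.~29--43.

\bibitem{em}
A.~Edelman and Y.~Ma, \emph{Staircase failures explained by orthogonal versal
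forms}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1004--1025.

\bibitem{gw}
G.~H. Golub and J.~H. Wilkinson, \emph{Ill-conditioned eigensystems and the
computation of the Jordan canonical form}, SIAM Review, 18 (1976),
pp.~578--619.

\bibitem{kr}
B.~K{\aa}gstr\"om and A.~Ruhe, \emph{An algorithm for numerical computation of
the Jordan normal form of a complex matrix}, ACM Trans. Math. Software, 6
(1980), pp.~398--419.

\bibitem{kahan}
W.~Kahan, \emph{Conserving confluence curbs ill-condition}, Technical Report 6,
Computer Science, University of California, Berkeley, 1972.

\bibitem{kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.

\bibitem{kubl}
V.~N. Kublanovskaya, \emph{On a method of solving the complete eigenvalue
problem for a degenerate matrix}, USSR Comput. Math. Math. Phys., 6, no.~4
(1966), pp.~1--14.

\bibitem{mail}
A.~A. Mailybaev, \emph{Computation of multiple eigenvalues and generalized
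eigenvectors for matrices dependent on parameters}, Numer. Linear Algebra
Appl., 13 (2006), pp.~419--436; arXiv:math-ph/0502010.

\bibitem{np}
V.~Noferini and F.~Poloni, \emph{Matrix nearness problems revisited},
arXiv:2610.40313, 2026.

\bibitem{ruhe}
A.~Ruhe, \emph{An algorithm for numerical determination of the structure of a
general matrix}, BIT, 10 (1970), pp.~196--216.

\bibitem{zeng}
Z.~Zeng, \emph{Sensitivity and computation of a defective eigenvalue}, SIAM J.
Matrix Anal. Appl., 37 (2016), pp.~798--817; arXiv:2103.03185. Numbering refers
to the arXiv version.

\bibitem{zl}
Z.~Zeng and T.-Y. Li, \emph{A numerical method for computing the Jordan
Canonical Form}, arXiv:2103.02086, 2021.

\end{thebibliography}
\end{document}
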